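# Depth Replaces the Gain Condition in ResNet-Based Adaptive Control over Small Search Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effect of depth on the Lyapunov-based residual neural network (ResNet) controller of Nino et al. is analyzed for Lipschitz activations that vanish at zero and a search ball whose radius $\bar\Theta$ is below an explicit threshold. For arbitrary positive gains, any continuous unknown drift, bounded disturbances and targets, and bounded initial errors, every sufficiently deep network drives the tracking error to a ball of radius proportional to $\bar\Theta$. The proportionality constant does not depend on the plant, so a search space is determined for every tracking accuracy. With a normalizing pre-activation and a scalar learning rate, one search ball serves all accuracies: the position error with $b$ blocks is $O(b^{-1/2}\ln^2b)$ apart from an exponential transient. Scalar examples show that the exponent and the radius threshold of this estimate are sharp. Without shortcuts, a sinusoidal disturbance leaves an error that no depth or width removes. The mechanism is high-bandwidth feedback, not function approximation.

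## I. Introduction

Guarantees for adaptive controllers that update every layer of a deep neural network (DNN) usually start from an ideal weight vector [1]–[4]. The network is linearized in its weights, and feedback must dominate the reconstruction error and the Taylor remainder. Random feature models avoid the remainder and improve with their size, but they are linear in the adapted parameters [5].

ResNets were brought into this framework in [3], where a sliding mode term yields asymptotic tracking. Nino et al. [1] added the pre-activation shortcuts of [6] and a zeroth block, and proved ultimate boundedness under a gain condition and a strict convexity assumption. Both papers report that ResNets track better than fully connected networks. However, neither guarantee exhibits a benefit of shortcuts or of added blocks. Furthermore, [1, Remark 1] leaves open how to select the search space for a prescribed approximation accuracy.

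This work shows that depth by itself improves closed-loop tracking. The search space question is answered for tracking accuracy, which turns out not to require approximation accuracy. All results concern Lipschitz activations that vanish at zero and search spaces that are balls.

1. For the architecture, controller, and update law of [1], and a radius below an explicit threshold, sufficient depth removes the gain condition. No ideal weights or convexity are used. The result is semiglobal, and the ultimate bound is independent of the plant and shrinks with the radius (Theorem 1).
2. At a fixed radius below the threshold and a scalar learning rate, the position error vanishes with depth. The rate is $b^{-1/2}\ln^2b$ for all gains if the pre-activation normalizes its input (Theorem 2). For a saturating pre-activation such as componentwise tanh, it is $1/b$ under a depth-independent gain condition and Lipschitz data (Theorem 3).
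3. Fully connected networks have an error floor that is uniform in their size (Theorem 4). The radius restrictions in Theorems 1 and 2 cannot be dropped (Theorem 5).

Several ingredients have precedents. Residual branches are known to add up to a step size that grows with depth [7], and small branches keep Jacobians nonsingular [8], [9]. Identity (7) is a smooth counterpart of the bias-gradient identity for ReLU networks [10]. Arbitrary accuracy through high-gain feedback or saturated integral action is classical [11], [12], and hidden integral action has been found in other adaptive schemes [13]. The new point is that the nonlinear all-layer law produces such feedback from every admissible initial weight.

## II. Deep Residual Neural Network Model

Let $|\cdot|$ and $\|\cdot\|$ denote the Euclidean and operator norms, and let $y_+\triangleq\max\{y,0\}$. The network has $N\triangleq b+1$ blocks, indexed by $i=0,\dots,b$. Each has $L\ge1$ hidden layers of arbitrary widths. The parameters of block $i$ are its output bias $c_i\in\mathbb R^n$ and the vector $w_i$ of all other weights and biases. Define

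$$F_i(x,w_i)\triangleq W_{i,L}\,\sigma\big(\cdots\sigma(W_{i,0}\psi(x)+a_{i,0})\cdots\big),\tag{1}$$

where $\psi:\mathbb R^n\to\mathbb R^n$ is the pre-activation. For $i=0$, $\psi$ is always read as the identity on $\mathbb R^{4n}$. Given the input $x_0\triangleq\kappa$, the recursion is

$$x_1\triangleq c_0+F_0(x_0,w_0),\qquad x_{i+1}\triangleq x_i+c_i+F_i(x_i,w_i),\quad 1\le i\le b.\tag{2}$$

The output is $\Psi(\kappa,\Theta)\triangleq x_N$, where $\Theta\triangleq(c,w)$ collects all parameters.

**Assumption 1.** The scalar activations $\sigma$, which may differ between neurons, and the map $\psi$ are $\mathcal C^2$, are $\ell$-Lipschitz, and vanish at zero.

A componentwise $\psi$ gives the architecture of [1]. Both tanh and Swish satisfy Assumption 1 with $\ell=1.1$. Two further properties are used only where stated.

- The map $\psi$ is *saturating* if $\psi(x)$ and $D\psi(x)x$ are bounded. Componentwise tanh is saturating.
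- The map $\psi$ is *normalizing* if $\psi(x)$ and $(1+|x|)\|D\psi(x)\|$ are bounded. Such a map is also saturating. Examples are tanh for $n=1$ and, for any $n$, the map $\sigma(x/\sqrt{1+|x|^2})$, a form of root mean square normalization [14]. For $n\ge2$, the latter adds a normalization to the model of [1].

Define $J\triangleq\partial\Psi/\partial\Theta$, $B_i\triangleq\partial_xF_i(x_i,w_i)$, $s_j\triangleq\sum_{i<j}c_i$, and

$$A_i\triangleq\frac{\partial\Psi}{\partial c_i}=(I+B_b)\cdots(I+B_{i+1}),\qquad A_b=I.$$

Fix $\Theta_*>0$ and set

$$\mu\triangleq\Big(\frac{\ell^2\Theta_*^2}{L+1}\Big)^{(L+1)/2}.$$

The symbol $C$ denotes constants that depend only on $L$, $\ell$, $\Theta_*$, and the bounds assumed on $\psi$.

**Lemma 1.** *Let Assumption 1 hold, $\mu<1$, and $|\Theta|\le\Theta_*$. For every vector $y$ and unit vector $v$,*

$$\begin{gathered}|F_i|\le C|w_i|^2(1+|\psi(x_i)|),\qquad\|\partial_wF_i\|\le C|w_i|(1+|\psi(x_i)|),\\ |B_iy|\le C|w_i|^2|D\psi(x_i)y|,\end{gathered}\tag{3}$$

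$$|x_i|\le C\big(1+|\kappa|+\sqrt N|c|\big),\tag{4}$$

$$1-\mu\le|A_i^\top v|\le3,\qquad\angle(A_i^\top v,v)\le\arcsin\mu,\qquad\|A_i-I\|\le3\sum_{j>i}\|B_j\|.\tag{5}$$

*In particular, $v^\top A_iv\ge a\triangleq(1-\mu)\sqrt{1-\mu^2}$. If $\psi$ is saturating, then for $1\le j\le N$,*

$$|x_j-s_j|+|J\Theta-\Psi|\le C|w|^2(1+|\kappa|).\tag{6}$$

*Proof:* Since $\sigma(0)=0$, every hidden signal in block $i$ has norm at most $C|w_i|(1+|\psi(x_i)|)$. The derivative with respect to $W_{i,L}$ is given by the last hidden signal, and every other derivative contains the factor $W_{i,L}$. The matrix $B_i$ contains all $L+1$ weight matrices. This proves (3). For $i\ge1$,

$$|x_{i+1}|\le(1+C|w_i|^2)|x_i|+|c_i|+C|w_i|^2,$$

and iterating yields (4).

The arithmetic-geometric mean inequality gives $\|B_j\|\le(\ell^2|w_j|^2/(L+1))^{(L+1)/2}$ for $j\ge1$, so $\sum_{j\ge1}\|B_j\|\le\mu$. The matrix $I+B_j^\top$ scales a vector by a factor in $[1-\|B_j\|,1+\|B_j\|]$ and turns it by at most $\arcsin\|B_j\|$. Since $\arcsin$ is superadditive on $[0,1]$, the first two bounds in (5) follow. The third follows from $A_{j-1}-A_j=A_jB_j$.

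For $i\ge1$, (2) yields $A_ic_i=A_ix_{i+1}-A_{i-1}x_i+A_i(B_ix_i-F_i)$, while $A_0c_0=A_0(x_1-F_0)$. Summing gives

$$J\Theta-\Psi=\sum_{i=0}^bA_i\big((\partial_wF_i)w_i-F_i\big)+\sum_{i=1}^bA_iB_ix_i.\tag{7}$$

Applying (3) and (5) to (7), and (3) to $x_j-s_j=\sum_{i<j}F_i$, proves (6). ∎

## III. Problem Formulation

The plant is

$$\ddot q=f(q,\dot q)+g(q,\dot q,t)u+\omega(t),\qquad q\in\mathbb R^n.$$

The matrix $g$ is known and has full row rank. Its right inverse $g^+$ is bounded on bounded sets of states, uniformly in time.

**Assumption 2.** The unknown drift $f$ is continuous. The disturbance $\omega$ is measurable and bounded. The target $q_d$ is $\mathcal C^2$, and $q_d,\dot q_d,\ddot q_d$ are bounded.

The controller does not use $\ddot q_d$. Define

$$e\triangleq q_d-q,\qquad r\triangleq\dot e+k_1e,\qquad\kappa\triangleq(q,\dot q,q_d,\dot q_d).$$

The objective is to make $e$ arbitrarily small without changing the control gains or the learning rate.

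## IV. Control Synthesis

### A. Control Design

The symbol $\Theta$ now denotes the adaptive estimate. Fix any $k_1,k_2>0$, $k_3\ge0$, and $0<\gamma\le\bar\gamma$, and let $\gamma I\preceq\Gamma\preceq\bar\gamma I$. The controller and update law of [1] are

$$u=g^+\big((1-k_1^2)e+(k_1+k_2)r+\Psi(\kappa,\Theta)\big),\qquad\dot\Theta=\operatorname{proj}\big(\Gamma(J^\top r-k_3\Theta)\big).\tag{8}$$

The search space is $\mho\triangleq\{\Theta:|\Theta|\le\bar\Theta\}$, where $0<\bar\Theta\le\Theta_*$. The projection is the boundary-layer operator of [15, Appendix E],

$$\operatorname{proj}(\tau)\triangleq\tau-\chi(|\Theta|)\frac{(\Theta^\top\tau)_+}{\Theta^\top\Gamma\Theta}\,\Gamma\Theta,$$

where $\chi$ is Lipschitz with values in $[0,1]$, vanishes on $[0,\bar\Theta/2]$, and equals one on $[\bar\Theta,\infty)$. Hence, $\mho$ is invariant, and the closed loop is

$$\dot e=r-k_1e,\qquad\dot r=p-\Psi,\qquad\dot\Theta=\Gamma(J^\top r-\nu\Theta),\tag{9}$$

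where $p\triangleq\ddot q_d-f(q,\dot q)-\omega-k_2r-e$. The scalar $\nu$ satisfies $\nu\ge k_3$, with equality if $|\Theta|\le\bar\Theta/2$. Solutions are understood in the sense of Carathéodory.

### B. Search Space Selection

**Assumption 3.** Either $\mu<1/\sqrt2$, or $\mu<1$ and $n=1$, or $\mu<1$ and $\psi$ is saturating.

The shortcuts add the output biases, so weights in $\mho$ can produce outputs of size

$$S\triangleq\bar\Theta\sqrt N.$$

For large $|r|$, the update is essentially projected gradient ascent of $v^\top\Psi$, where $v=r/|r|$. This function is not concave, so the ascent could stall. The next lemma shows that it can stall only after $v^\top\Psi$ has reached a fixed fraction of $S$.

**Lemma 2.** *Under Assumptions 1 and 3, there is $\delta\in(0,1)$, depending on the same quantities as $C$, with the following properties. If $\Theta\in\mho$ and $1+|\kappa|\le\delta S$, then*

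$$|\Psi|\le CS,\qquad\|J\|\le C\sqrt N,\qquad\|\partial_\kappa\Psi\|\le C.\tag{10}$$

*For a unit vector $v$, the vector $\xi\triangleq J^\top v$ satisfies $|\xi|\ge\delta\sqrt N$. If also $|\Theta|\ge\bar\Theta/2$ and $v^\top\Psi\le2\delta S$, then*

$$\min_{\lambda\ge0}|\xi-\lambda\Theta|\ge\delta\sqrt N.\tag{11}$$

*Proof:* Since $1+|\kappa|\le S$, (4) gives $|x_i|\le CS$. Then (3) and (5) give $\|J\|^2\le9N+C\bar\Theta^2S^2\le CN$. Together with $\partial_\kappa\Psi=A_0B_0$, this proves (10), with constants independent of $\delta$. By (5), $|\xi|\ge(1-\mu)\sqrt N$.

Next, a vector $\tilde\xi$ with zero $w$-components is constructed such that

$$|\tilde\xi|\le3\sqrt N,\qquad\tilde\xi^\top\xi\ge a_*N,\qquad|v^\top\Psi-\tilde\xi^\top\Theta|\le C(1+|\kappa|),\tag{12}$$

where $a_*>0$ depends only on $\mu$. If $\psi$ is saturating, let every $c_i$-component equal $v$. Lemma 1 then gives (12) with $a_*=a$.

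Otherwise, let the $c_i$-component be $\int_0^1A_i(\kappa,(\vartheta c,w))^\top v\,d\vartheta$. Then $v^\top\Psi-\tilde\xi^\top\Theta=v^\top\Psi(\kappa,(0,w))$, which is bounded by (4). By (5), the integrand makes an angle of at most $2\arcsin\mu$ with $A_i^\top v$. Thus, $a_*=(1-\mu)^2(1-2\mu^2)$ suffices if $\mu<1/\sqrt2$. If $n=1$, the angle is zero and $a_*=(1-\mu)^2$ suffices.

Suppose $|\xi-\lambda\Theta|<\delta\sqrt N$ for some $\lambda\ge0$, where $\delta\le a_*/6$. Then $\lambda\le C\sqrt N/\bar\Theta$ by (10), and $\lambda\tilde\xi^\top\Theta\ge a_*N/2$ by (12). Therefore, $v^\top\Psi\ge S/C-C\delta S$. For small $\delta$, this exceeds $2\delta S$, which is a contradiction. ∎

## V. Stability Analysis

Fix $\bar z>0$. An initial condition is *admissible* if $|e(0)|\le\bar z$, $|r(0)|\le\bar z$, and $\Theta(0)\in\mho$. The constants $S_0$ and $K$ may depend on the same quantities as $C$, and also on $f$, the bounds in Assumption 2, $\bar z$, the gains, $\gamma$, and $\bar\gamma$. They never depend on the depth or the widths.

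### A. Tracking with Arbitrary Gains

**Theorem 1.** *Let Assumptions 1–3 hold. There is $S_0$, independent of $\bar\Theta\in(0,\Theta_*]$, such that if $\bar\Theta\sqrt N\ge S_0$, then every maximal solution of (9) with an admissible initial condition exists for all $t\ge0$ and satisfies*

$$|r(t)|\le\big(|r(0)|-\delta\bar\Theta\sqrt N\,t\big)_++\frac{C_0\bar\Theta}{\sqrt\gamma},\qquad\limsup_{t\to\infty}|e(t)|\le\frac{C_0\bar\Theta}{k_1\sqrt\gamma}.\tag{13}$$

*Moreover, $|\Psi|\le C\bar\Theta\sqrt N$. The constants $\delta$ and $C_0$ depend only on $L$, $\ell$, $\Theta_*$, and the bounds assumed on $\psi$.*

*Proof:* Let $\beta\triangleq C_1\bar\Theta/\sqrt\gamma$, where $C_1\ge1$ is selected below. Define $\bar r\triangleq\bar z+3C_1\Theta_*/\sqrt\gamma$ and

$$\mathcal D\triangleq\{(e,r):|r|\le\bar r,\ |e|\le\bar z+\bar r/k_1\}.$$

Since $\ddot q=\ddot q_d-\dot r+k_1(r-k_1e)$, the quantities $1+|\kappa|$, $|p|$, and $|\dot\kappa+(0,\dot r,0,0)|$ are bounded on $\mathcal D$. Select $S_0$ so that $\delta S_0$ exceeds these bounds and $S_0/\Theta_*\ge(1+\bar\gamma k_3)/\sqrt\gamma$. While $(e,r)\in\mathcal D$, (10) yields $|\Psi|+|\dot r|+|\dot\kappa|\le CS$, where $C$ is independent of $C_1$.

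For $r\ne0$, define $v\triangleq r/|r|$ and $y\triangleq v^\top\Psi$. Then

$$\tfrac{d}{dt}|r|\le\delta S-y.\tag{14}$$

Suppose $|r|\ge\beta$ and $y\le2\delta S$. The argument $\tau$ of the projection satisfies $(\Theta^\top\tau)_+\le|r|(\xi^\top\Gamma\Theta)_+$. Consequently,

$$\xi^\top\dot\Theta\ge|r|\Big[\xi^\top\Gamma\xi-\chi\frac{(\xi^\top\Gamma\Theta)_+^2}{\Theta^\top\Gamma\Theta}\Big]-C\bar\gamma k_3S.$$

If $\chi=0$, the bracket is at least $\gamma|\xi|^2$. Otherwise, $|\Theta|\ge\bar\Theta/2$ and the bracket is at least $\min_{\lambda\ge0}(\xi-\lambda\Theta)^\top\Gamma(\xi-\lambda\Theta)$. By Lemma 2, it is at least $\gamma\delta^2N$ in both cases.

Using $\dot y=\xi^\top\dot\Theta+v^\top(\partial_\kappa\Psi)\dot\kappa+\dot v^\top\Psi$ and $|\dot v|\le|\dot r|/|r|$ yields

$$\dot y\ge\gamma\delta^2N|r|-C(1+\bar\gamma k_3)S-\frac{CS^2}{|r|}.$$

Because $\sqrt N\ge S_0/\Theta_*$ and $|r|\ge\beta$,

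$$(1+\bar\gamma k_3)S\le\frac{\gamma N|r|}{C_1},\qquad\frac{S^2}{|r|}\le\frac{\gamma N|r|}{C_1^2}.$$

Thus, if $C_1$ is large in terms of $C$ and $\delta$, then

$$\dot y\ge\tfrac12\gamma\delta^2N\beta.\tag{15}$$

Consider the Lyapunov function candidate

$$V\triangleq|r|+\frac{(2\delta S-y)_+^2}{\gamma\delta^2N\beta}.$$

Since $|y|\le CS$, it satisfies $0\le V-|r|\le C\beta/(\delta C_1)^2\le\beta$ for large $C_1$. Whenever $|r|\ge\beta$, (14) and (15) yield

$$\dot V\le\delta S-y-(2\delta S-y)_+\le-\delta S.$$

Every maximal interval on which $|r|>\beta$ begins either at $t=0$ or with $|r|=\beta$. Integrating over it gives $|r(t)|\le(|r(0)|-\delta St)_++2\beta$.

This bound and $\dot e=r-k_1e$ keep $(e,r)$ in a compact subset of the interior of $\mathcal D$. Hence, the solution never leaves $\mathcal D\times\mho$ and exists for all time, and (13) holds with $C_0=2C_1$. ∎

*Remark 1.* For a tracking tolerance $\varepsilon$, Theorem 1 gives the design

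$$\bar\Theta=\min\{\Theta_*,\,k_1\sqrt\gamma\,\varepsilon/C_0\},\qquad N\ge(S_0/\bar\Theta)^2.$$

The radius decreases with $\varepsilon$ and requires no knowledge of the plant, which enters only through the depth. For the least such $N$, $S\le S_0+\Theta_*$. Thus, $O(\varepsilon^{-2})$ blocks suffice, with a bound on $u$ that is independent of $\varepsilon$.

*Remark 2.* With the experimental values $L=2$, $\ell=1.1$, and $\bar\Theta=1$ of [1], $\mu<0.26$. The activations, radius, and gains used there are therefore covered at sufficient depth. No claim is made that the four blocks of that experiment suffice.

### B. One Search Space for Every Accuracy

In this subsection, $\Gamma=\gamma I$ and $\bar\Theta=\Theta_*$ is fixed. Define $M_j\triangleq\frac1j\sum_{i<j}A_i^\top$. By (9),

$$\dot s_j=\gamma jM_jr-\gamma\nu s_j.\tag{16}$$

Hence, $\tilde e\triangleq e-s_N/(\gamma N)$ satisfies

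$$\dot{\tilde e}=-k_1\tilde e+(I-M_N)r+\Big(\nu-\frac{k_1}\gamma\Big)\frac{s_N}N.\tag{17}$$

Neither $r$ nor $I-M_N$ need be small. However, a normalized block affects $M_N$ appreciably only while its input is near the origin. The following lemma limits the time spent there.

**Lemma 3.** *On $[t_1,t_2]$, let $\dot y=Mz-\alpha y+\varphi$ and $|y|\le Y$, where $\alpha\ge0$, $\|M\|\le3$, and $v^\top Mv\ge a$ for all unit vectors $v$. If $z(t_1)\ne0$ and $|z(t)-z(t_1)|\le\frac a6|z(t_1)|$ on this interval, then*

$$\frac a3\int_{t_1}^{t_2}\frac{|z|}{1+|y|}\,dt\le2\ln(1+Y)+\int_{t_1}^{t_2}(\alpha+|\varphi|)\,dt.$$

*Proof:* Let $v\triangleq z(t_1)/|z(t_1)|$ and $\eta\triangleq v^\top y$. Then $v^\top Mz\ge\frac a2|z(t_1)|\ge\frac a3|z|$. Therefore,

$$\frac a3\,\frac{|z|}{1+|y|}\le\frac{v^\top Mz}{1+|\eta|}\le\frac{\dot\eta}{1+|\eta|}+\alpha+|\varphi|,$$

and integration completes the proof. ∎

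**Theorem 2.** *Let Assumptions 1 and 2 hold, let $\psi$ be normalizing, and let $\Gamma=\gamma I$. Suppose*

$$\bar\Theta<\sqrt{L+1}/\ell.\tag{18}$$

*For arbitrary $k_1,k_2,\gamma>0$ and $k_3\ge0$, and all sufficiently large $N$, every solution with an admissible initial condition satisfies*

$$\sup_{t\ge0}\big|e(t)-\mathrm e^{-k_1t}e(0)\big|\le\frac{K\ln^2N}{\sqrt N}.\tag{19}$$

*Proof:* Condition (18) is $\mu<1$, so Theorem 1 bounds $e$, $r$, $\kappa$, and $p$ by $K$. Also, $|s_j|\le\bar\Theta\sqrt N$, and $|x_j-s_j|\le K$ by (6). Fix an interval $\mathcal I=[t_0,t_0+1]$.

*Step 1: Projection and weight growth.* The bounded function $E\triangleq\frac12|r|^2+\frac1{2\gamma}|\Theta|^2$ satisfies

$$\dot E=r^\top(p+J\Theta-\Psi)-\nu|\Theta|^2\le K-\nu|\Theta|^2$$

by (6). Since $\nu\le k_3+4\nu|\Theta|^2/\bar\Theta^2$, it follows that $\int_{\mathcal I}\nu\,dt\le K$. By (3) and (9), $\frac d{dt}|w_j|^2\le K|w_j|^2$. Hence, $|w_j(t)|\le K|w_j(t_0)|$ on $\mathcal I$.

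The next two steps use the same partition. For an absolutely continuous curve $\zeta$, divide $\mathcal I$ into at most $1+K\int_{\mathcal I}|\dot\zeta|/(1+|\zeta|)\,dt$ pieces, on each of which this integral is at most $\ln(1+a/12)$. On a piece that starts at $t_1$, Grönwall's inequality gives

$$|\zeta(t)-\zeta(t_1)|\le\tfrac a{12}(1+|\zeta(t_1)|).\tag{20}$$

*Step 2: Relative variation of $r$.* Let $\rho\triangleq\sqrt N\,r$. By (9) and (16),

$$\dot\rho=-\sqrt N\,s_N+\varphi,\qquad\dot s_N=\gamma\sqrt N\,M_N\rho-\gamma\nu s_N,$$

where $|\varphi|\le K\sqrt N$. For $\zeta=(\rho,s_N)$, this yields $|\dot\zeta|\le K(\sqrt N+\nu)(1+|\zeta|)$, so there are at most $K\sqrt N$ pieces.

If $|s_N(t_1)|<1+|\rho(t_1)|$, then (20) gives $|s_N|\le2(1+|\rho|)$ throughout the piece. Otherwise, (20) gives $|s_N-s_N(t_1)|\le\frac a6|s_N(t_1)|$, and Lemma 3 applies with $y=\rho$, $z=-\sqrt N\,s_N$, $M=I$, and $\alpha=0$. In either case,

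$$\int_{t_1}^{t_2}\frac{\sqrt N|s_N|}{1+|\rho|}\,dt\le K\big(\ln N+\sqrt N(t_2-t_1)\big).$$

Summing over the pieces yields $\int_{\mathcal I}|\dot\rho|/(1+|\rho|)\,dt\le K\sqrt N\ln N$.

*Step 3: Passage through the origin.* Now partition $\mathcal I$ using $\zeta=\rho$. By Step 2, there are at most $K\sqrt N\ln N$ pieces. If $|\rho(t_1)|<1$, then $j|r|\le2\sqrt N$ throughout the piece. Otherwise, (20) allows Lemma 3 to be applied to (16), with $y=s_j$, $z=\gamma jr$, $M=M_j$, $\alpha=\gamma\nu$, and $\varphi=0$. Summing and using Step 1 gives, for every $j$,

$$\int_{\mathcal I}\frac{j|r|}{1+|s_j|}\,dt\le K\sqrt N\ln^2N.\tag{21}$$

*Step 4: Position error.* Since $\psi$ is normalizing, (3) yields $\|B_j\|\le K|w_j|^2/(1+|s_j|)$ for $j\ge1$. By (5), $\|M_N-I\|\le\frac3N\sum_{j=1}^bj\|B_j\|$. Step 1 and (21) then give

$$\int_{\mathcal I}|(I-M_N)r|\,dt\le\frac KN\sum_{j=1}^b|w_j(t_0)|^2\sqrt N\ln^2N\le\frac{K\ln^2N}{\sqrt N}.$$

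The norm of the last term in (17) has integral at most $K/\sqrt N$ over $\mathcal I$. Both bounds are uniform in $t_0$. Variation of constants in (17), together with $|e-\tilde e|\le K/\sqrt N$, proves (19). ∎

Theorem 2 does not make the velocity error vanish, and it permits inputs of order $\sqrt N$. A gain condition removes both limitations in steady state and admits componentwise tanh in every dimension.

**Theorem 3.** *Let Assumptions 1 and 2 and (18) hold, let $\psi$ be saturating, and let $\Gamma=\gamma I$ and $k_3>0$. Suppose $f$ is locally Lipschitz and $d\triangleq\ddot q_d-f(q_d,\dot q_d)-\omega$ is Lipschitz in time. There is $\Lambda$, independent of $k_2$, $k_3$, $\bar z$, and the network size, such that if*

$$k_2>\Lambda+\frac{\Lambda^2}{2k_1}+\frac{\Lambda^2}{2k_3},$$

*then for all sufficiently large $N$ and all admissible initial conditions,*

$$\limsup_{t\to\infty}\big(N|e|+\sqrt N|r|+|u|\big)\le K,$$

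*where $K$ also depends on the Lipschitz constant of $d$.*

*Proof:* By Theorem 1, $(e,r)$ eventually remains in a bounded set that is independent of $k_2$, $k_3$, $\bar z$, and $N$. Lemma 1 gives $\|M_N-I\|\le C|w|^2$. Thus, for a suitable $\Lambda$, on that set

$$|f(q_d,\dot q_d)-f(q,\dot q)|+|J\Theta-\Psi|+|(I-M_N^\top)d|\le\Lambda(|e|+|r|+|\Theta|).$$

Let $H\triangleq E+\frac12|e|^2$ and $U\triangleq H-d^\top s_N/(\gamma N)$. Using (9) and (16) yields

$$\dot U\le-k_1|e|^2-k_2|r|^2-\nu|\Theta|^2+\Lambda|r|(|e|+|r|+|\Theta|)+\Big(\nu|d|+\frac{|\dot d|}\gamma\Big)\frac{|\Theta|}{\sqrt N}.$$

If $\nu>k_3$, then $|\Theta|\ge\bar\Theta/2\ge|d|/\sqrt N$ for large $N$. Hence, $\nu$ may be replaced by $k_3$ in this bound. Young's inequality gives $\dot U\le-H/K+K/N$ and $|U-H|\le H/2+K/N$. Therefore, $\limsup_{t\to\infty}H\le K/N$.

For large $N$ and $t$, it follows that $|r|\le K/\sqrt N$, $\nu=k_3$, $|s_N|\le K$, and $\|M_N-I\|\le K/N$. The bound on $e$ now follows from (17), and the bound on $u$ follows from (6) and (8). ∎

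*Remark 3.* In Theorem 3, (3) and (9) give $\frac d{dt}|w|\le\gamma(K|r|-k_3)|w|$, so $w\to0$ for large $N$. The network then becomes constant in $\kappa$. Accurate tracking is therefore not evidence that the drift has been learned.

## VI. Comparison

The examples in this section use $n=1$, $f=0$, $g=1$, and $q_d=0$. The first covers shallow and deep fully connected networks, the two types of neural benchmark in [1].

**Theorem 4.** *Fix any gains, $\gamma$, $\bar\gamma$, $\Theta_*$, and $\omega(t)=\bar\omega\sin t$ with $\bar\omega>0$. There is $\varepsilon_0>0$ with the following property. Replace $\Psi$ in (8) by a fully connected network $\Phi$ of any depth and widths whose activations satisfy Assumption 1, and let $\bar\Theta\le\Theta_*$. Then every solution with $\Theta(0)\in\mho$ satisfies $\limsup_{t\to\infty}|e(t)|\ge\varepsilon_0$.*

*Proof:* Any product of $m$ factors $\ell\|W_j\|$ from distinct layers is at most $\pi_m\triangleq(\ell^2\Theta_*^2/m)^{m/2}$, and $\sum_m\pi_m<\infty$. Unrolling the layers bounds every signal by $K(1+|\kappa|)$. The sensitivity of the output to the signal $m$ layers earlier is at most $\pi_m$. Thus, uniformly in the network size,

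$$|\Phi|+\|\partial_\Theta\Phi\|\le K(1+|\kappa|),\qquad\|\partial_\kappa\Phi\|\le K.$$

Solutions therefore exist for all time. With $\kappa=(-e,-\dot e,0,0)$, they satisfy

$$\ddot e+(k_1+k_2)\dot e+(1+k_1k_2)e=-\bar\omega\sin t-\Phi(\kappa,\Theta).\tag{22}$$

Suppose $|e|\le\varepsilon\le1$ for all large $t$. Then $|\ddot e|\le K(1+|\dot e|)$, and Grönwall's inequality yields

$$2\varepsilon\ge|e(t+h)-e(t)|\ge h|\dot e(t)|-Kh^2(1+|\dot e(t)|),\qquad0<h\le1.$$

For small $\varepsilon$, the choice $h=\sqrt\varepsilon$ gives $|\kappa|+|r|\le K\sqrt\varepsilon$.

By (9), the bounded function $(\Theta^\top\Gamma^{-1}\Theta)^{1/2}$ has derivative at most $K\sqrt\varepsilon-\sqrt\gamma\,\nu|\Theta|$ almost everywhere. Hence, the long-time averages of $\nu|\Theta|$ and $|\dot\Theta|$ are at most $K\sqrt\varepsilon$.

Multiply (22) by $\sin t$ and average over time. After integration by parts, the left side contributes $O(\varepsilon)$. Replacing $\Phi(\kappa,\Theta)$ by $\Phi(0,\Theta)$ costs $O(\sqrt\varepsilon)$. Another integration by parts bounds the average of $\Phi(0,\Theta)\sin t$ by $K\sqrt\varepsilon$. Therefore, $\bar\omega/2\le K\sqrt\varepsilon$, which bounds $\varepsilon$ from below. ∎

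**Theorem 5.** *Consider the ResNet (2) with one neuron per hidden layer, $\Gamma=\gamma I$, and arbitrary gains.*

*(a) Let $L=1$, let $\sigma$ and $\psi$ be the identity, and let $\bar\Theta>\sqrt2$. For every $r_0>k_3$ and all large $b$, some constant disturbance, bounded uniformly in $b$, admits an equilibrium with $r=r_0$. Thus, the threshold $\mu<1$ for $n=1$ in Theorem 1 cannot be raised in general.*

*(b) Let $\sigma=\psi=\tanh$ and $\bar\Theta>\sqrt{L+1}$. With $\omega=0$, $e(0)=0$, $r(0)=1$, and suitable initial weights, the left side of (19) is bounded below uniformly in $b$. Thus, the threshold (18) cannot be raised in general.*

*(c) The right side of (19) cannot be replaced by $o(N^{-1/2})$ uniformly over bounded disturbances.*

*Proof:* In each case, a block with $w_i=0$ keeps $w_i=0$, because $\partial_wF_i$ vanishes there.

(a) For $i<b$, set $w_i=0$ and $c_i=x/b$, where $x<0$. Write $F_b=W_1(W_0x+a_0)$ and select

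$$c_b=\lambda\triangleq(1+x^2)^{-1/2},\quad W_1^2=\frac1{b\lambda^2}+\frac1{\lambda|x|},\quad W_0=\lambda W_1x,\quad a_0=\lambda W_1.$$

Then $A_i=1+W_1W_0=x/(b\lambda)$ for $i<b$, and direct differentiation gives $\Theta=\lambda J^\top$. Furthermore, $|\Theta|^2=x^2/b+\lambda^2+2W_1^2$.

As $b\to\infty$, this expression tends to $\lambda^2+2/(\lambda|x|)$, which approaches $\infty$ as $x\uparrow0$ and $2$ as $x\to-\infty$. Hence, for large $b$, some $x$ in a fixed compact subset of $(-\infty,0)$ gives $|\Theta|=\bar\Theta$.

At $r=r_0$, the unprojected update is $\gamma(r_0/\lambda-k_3)\Theta$. It points radially outward, so its projection is zero. Taking $e=r_0/k_1$ and $\omega=-\Psi-k_2r_0-e$ gives an equilibrium. The value $\Psi=x+\lambda+W_1^2/\lambda$ is bounded uniformly in $b$.

(b) Initialize the $L+1$ weights of the last block with magnitude $\bar\Theta/\sqrt{L+1}>1$ and negative product. Set all other parameters to zero. With $A(x,w_b)\triangleq1+\partial_xF_b(x,w_b)$, the input $x=x_b$ satisfies

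$$\dot x=\gamma bA(x,w_b)r-\gamma\nu x,\qquad x(0)=0,\qquad A(0,w_b(0))<0.$$

There is $X>0$ such that $A(-X,w_b)>0$ whenever $|w_b|\le\bar\Theta$. As long as $\frac12<r<2$ and $A(0,w_b)<0$, the interval $[-X,0]$ is invariant for $x$.

During this time, $e$, $\Psi$, and $J\Theta=Ax+c_b+(\partial_wF_b)w_b$ are bounded uniformly in $b$. So are $\nu\le k_3+4|r||J\Theta|/\bar\Theta^2$, $\dot r$, and $\dot w_b$. The two conditions therefore persist up to a time $t_*>0$ that is independent of $b$. Consequently, $e(t_*)\ge(1-\mathrm e^{-k_1t_*})/(2k_1)$.

(c) Let $w=0$ and let all output biases be equal. While the projection is inactive,

$$\dot r=-k_2r-e-\omega-s_N,\qquad\dot s_N=\gamma Nr-\gamma k_3s_N.$$

Take $\omega=\omega_0\sin(\sqrt{\gamma N}\,t)$. The transfer function from $-\omega$ to $r$ is

$$\Big(\mathsf s+k_2+\frac1{\mathsf s+k_1}+\frac{\gamma N}{\mathsf s+\gamma k_3}\Big)^{-1},$$

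which tends to $1/(k_2+\gamma k_3)$ at $\mathsf s=\mathrm i\sqrt{\gamma N}$. On the periodic solution, the amplitude of $|\Theta|=|s_N|/\sqrt N$ tends to $\sqrt\gamma\,\omega_0/(k_2+\gamma k_3)$. For a small fixed $\omega_0$ and large $N$, this solution is admissible and never activates the projection. Its position amplitude is asymptotic to $\omega_0/((k_2+\gamma k_3)\sqrt{\gamma N})$. ∎

## VII. Conclusion

For Lipschitz activations that vanish at zero and search balls below an explicit radius, sufficient depth replaces the gain condition of the Lyapunov-based ResNet controller, and every tracking accuracy is attainable semiglobally. Fully connected networks with the same activations, bounded radius, and bounded learning rate lack this property. The advantage comes from a loop gain proportional to $\gamma N$, so equal learning rates do not imply equal bandwidths when architectures are compared. Noise, sampling, and actuator dynamics were not modeled and can be expected to limit the useful depth. It remains open whether (19) holds for componentwise pre-activations with $n\ge2$, or for unbounded ones.

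## References

[1] C. F. Nino, O. S. Patil, J. C. Insinger, M. R. Eisman, and W. E. Dixon, "Online ResNet-based adaptive control for nonlinear target tracking," arXiv:2503.14372, 2025.

[2] O. S. Patil, D. M. Le, M. L. Greene, and W. E. Dixon, "Lyapunov-derived control and adaptive update laws for inner and outer layer weights of a deep neural network," *IEEE Control Syst. Lett.*, vol. 6, pp. 1855–1860, 2022.

[3] O. S. Patil, D. M. Le, E. J. Griffis, and W. E. Dixon, "Lyapunov-based deep residual neural network (ResNet) adaptive control," arXiv:2404.07385, 2024.

[4] O. S. Patil, B. C. Fallin, C. F. Nino, R. G. Hart, and W. E. Dixon, "Bounds on deep neural network partial derivatives with respect to parameters," arXiv:2503.21007, 2025.

[5] N. M. Boffi, S. Tu, and J.-J. E. Slotine, "Nonparametric adaptive control and prediction: Theory and randomized algorithms," *J. Mach. Learn. Res.*, vol. 23, 2022.

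[6] K. He, X. Zhang, S. Ren, and J. Sun, "Identity mappings in deep residual networks," in *Proc. Eur. Conf. Comput. Vis.*, 2016.

[7] H. Zhang, Y. N. Dauphin, and T. Ma, "Fixup initialization: Residual learning without normalization," in *Proc. Int. Conf. Learn. Represent.*, 2019.

[8] M. Hardt and T. Ma, "Identity matters in deep learning," in *Proc. Int. Conf. Learn. Represent.*, 2017.

[9] J. Behrmann, W. Grathwohl, R. T. Q. Chen, D. Duvenaud, and J.-H. Jacobsen, "Invertible residual networks," in *Proc. Int. Conf. Mach. Learn.*, 2019.

[10] S. Srinivas and F. Fleuret, "Full-gradient representation for neural network visualization," in *Adv. Neural Inf. Process. Syst.*, 2019.

[11] M. Corless and G. Leitmann, "Continuous state feedback guaranteeing uniform ultimate boundedness for uncertain dynamic systems," *IEEE Trans. Autom. Control*, vol. 26, no. 5, 1981.

[12] S. Seshagiri and H. K. Khalil, "Robust output feedback regulation of minimum-phase nonlinear systems using conditional integrators," *Automatica*, vol. 41, no. 1, 2005.

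[13] R. Ortega and E. Panteley, "L1-'adaptive' control always converges to a linear PI control and does not perform better than the PI," in *Proc. IFAC World Congr.*, 2014.

[14] B. Zhang and R. Sennrich, "Root mean square layer normalization," in *Adv. Neural Inf. Process. Syst.*, 2019.

[15] M. Krstić, I. Kanellakopoulos, and P. V. Kokotović, *Nonlinear and Adaptive Control Design*. Wiley, 1995.
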